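# On the boundedness assumption in optimal control problems with two variable end-times

Claude

*Autonomous unpublished manuscript*

**Abstract:** For differential inclusions measurable in time, necessary conditions with variable end-times are usually proved assuming that the velocities and the Lipschitz modulus are bounded near each such time. We show that the conditions associated with continuations of the optimal trajectory hold as soon as the summable modulus is essentially bounded near one of the two end-times. No boundedness is needed if the initial time is fixed. The remaining assumption cannot be weakened. If the modulus tends to infinity from one side at one end-time and is essentially unbounded near the other, then in dimension two or more there is a problem for which these conditions fail. So do their Hamiltonian counterparts with the limiting normal cone.

**Keywords:** optimal control, necessary optimality condition, differential inclusion, variable end-time, metric regularity.

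## 1. Introduction

On a fixed time interval, necessary optimality conditions require only that the Lipschitz modulus of the dynamics be summable. With variable end-times, one also assumes that the velocities and the modulus are bounded near each of them. This assumption goes back to Clarke and Vinter (1989), who express transversality in time through essential values of the Hamiltonian. See also Clarke, Loewen and Vinter (1988), Vinter (2000), and the refinement by sub- and super-essential values in Bettiol and Vinter (2024). Ioffe (2005) replaced the Hamiltonian by the coderivative of an arbitrary continuation of the optimal trajectory. He needed boundedness only in the abnormal case and remarked that it sits badly with the other hypotheses. Without it he stated a less precise condition in terms of subflows.

We ask at how many end-times the assumption is really needed, and find that the answer is one out of two. Ioffe's conditions, with the time multipliers included in the nontriviality relation, hold if the modulus is essentially bounded near one end-time. This removes the assumption altogether from the problem he considered. On the other hand, in dimension at least two, a bound at one end-time is necessary if an arbitrary summable modulus is to be allowed at the other.

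The reason is topological. If there is no multiplier, a certain end-point mapping is metrically regular. An unbounded modulus perturbs this mapping in a way not covered by Milyutin's theorem (Dmitruk, Milyutin and Osmolovskii, 1980). One such end-time leads to a fixed point problem on a line, which is solvable. Two lead to a fixed point problem in a plane, and here we use a classical nonconvex-valued mapping without fixed points (see Aubin and Cellina, 1984). A topological obstruction to a different form of the maximum principle was found by Bressan (2007).

Throughout, $\partial$ and $N(S,\cdot)$ are the limiting subdifferential and normal cone, balls are closed, and $D^*y(t)(q)=\{\mu:(\mu,-q)\in N(\operatorname{Graph}y,(t,y(t)))\}$. We use the calculus of Rockafellar and Wets (1998). In particular (their Theorem 9.40), if $G$ has closed graph and is pseudo-Lipschitz with constant $L$ near $(x,v)\in\operatorname{Graph}G$, then
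$$
(w,p)\in N(\operatorname{Graph}G,(x,v))\ \Longrightarrow\ |w|\le L|p|. \tag{1}
$$

## 2. Statement of the problem and the main results

The problem is
$$
(\mathbf P)\qquad
\begin{array}{ll}
\text{minimize}&\varphi(T_0,x(T_0),T_1,x(T_1)),\\
\text{s.t.}&\dot x\in F(t,x)\quad\text{a.e. on }[T_0,T_1];\\
&(T_0,x(T_0),T_1,x(T_1))\in S,
\end{array}
$$
where $x(\cdot)$ is absolutely continuous with values in $\mathbb R^n$.

Fix an admissible $\bar x(\cdot)$ on $[\bar T_0,\bar T_1]$, with $\bar T_0<\bar T_1$, and let $\bar e\in S$ be its end-point vector. We call $\bar x$ a *local solution* if no admissible $x$ for which
$$
|T_0-\bar T_0|+|T_1-\bar T_1|+|x(T_0)-\bar x(\bar T_0)|+\int|\dot x-\dot{\bar x}|\,dt
$$
is sufficiently small has a lower cost. Derivatives are extended by zero here. A *continuation* of $\bar x$ is a solution $y$ of the inclusion on some $[a,b]$, with $a<\bar T_0$ and $b>\bar T_1$, that equals $\bar x$ on $[\bar T_0,\bar T_1]$. Given a continuation, we assume:

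$(\mathbf A_1)$ $S$ is closed and $\varphi$ is Lipschitz near $\bar e$;

$(\mathbf A_2)$ $F$ has nonempty values and a Lebesgue$\times$Borel measurable graph, and each $F(t,\cdot)$ has closed graph. There are $\varepsilon>0$, $\beta\ge0$ and a summable $k(t)\ge0$ such that, for almost all $t\in[a,b]$, all $N\ge0$ and all $x,x'\in B(y(t),\varepsilon)$,
$$
F(t,x)\cap B(\dot y(t),N)\subset F(t,x')+(k(t)+\beta N)|x-x'|B.
$$

We call $k$ the *modulus*. The last inclusion corresponds to condition $(\mathbf A_2')$ of Ioffe (2005).

A *multiplier for $y$* consists of $\lambda\ge0$, $\mu_0,\mu_1\in\mathbb R$ and an absolutely continuous $p(\cdot)$ on $[\bar T_0,\bar T_1]$ such that

(a) $\lambda+|\mu_0|+|\mu_1|+\|p\|_\infty>0$;

(b) $(\mu_0,p(\bar T_0),\mu_1,-p(\bar T_1))\in\lambda\partial\varphi(\bar e)+N(S,\bar e)$;

(c) $0\in\mu_0+D^*y(\bar T_0)(p(\bar T_0))$ and $0\in\mu_1+D^*y(\bar T_1)(-p(\bar T_1))$;

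(d) $\dot p(t)\in\operatorname{conv}\{w:(w,p(t))\in N(\operatorname{Graph}F(t,\cdot),(\bar x(t),\dot{\bar x}(t)))\}$ a.e.;

(e) $\langle p(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),p(t))$ a.e., where $H(t,x,p)=\sup_{v\in F(t,x)}\langle p,v\rangle$.

**Theorem 2.1** *Let $\bar x$ be a local solution and $y$ a continuation for which $(\mathbf A_1)$ and $(\mathbf A_2)$ hold. If $k$ is essentially bounded near at least one of $\bar T_0,\bar T_1$, then there is a multiplier for $y$.*

**Corollary 2.1** *Let $\bar x$, defined on $[0,\bar T]$, locally minimize $\varphi(T,x(T))$ subject to $\dot x\in F(t,x)$, $x(0)=x_0$ and $(T,x(T))\in S$. Let $y$ be a continuation beyond $\bar T$ for which $(\mathbf A_1)$ and $(\mathbf A_2)$ hold. Then there are $\lambda\ge0$, $\mu$ and $p(\cdot)$, not all zero, satisfying (d), (e) and*
$$
(\mu,-p(\bar T))\in\lambda\partial\varphi(\bar T,\bar x(\bar T))+N(S,(\bar T,\bar x(\bar T))),\qquad 0\in\mu+D^*y(\bar T)(-p(\bar T)).
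$$

*Proof.* For $t<0$ put $F=\{0\}$, $k=0$ and $y=x_0$, and move the initial time to $-1$. Theorem 2.1 applies. By (c) we have $\mu_0=0$, and by (d) $p$ is constant on $[-1,0]$. ∎

These are the conditions derived in Section 4 of Ioffe (2005), now without his boundedness assumption $(\mathbf A_3)$. This answers the question in his Remark 2.2.

**Remark 2.1** If $y$ is Lipschitz near the end-times, then by (1) and (c) relation (a) is equivalent to $\lambda+\|p\|_\infty>0$. In general the time multipliers cannot be left out. In Corollary 2.1 take $n=1$, $y(t)=(t-1)^{1/3}$, $F(t,x)=\{\dot y(t)\}$, $x_0=-1$, $S=\{1\}\times\mathbb R$ and $\varphi(T,x)=x$. The graph of $y$ has a vertical tangent at $t=1$, which forces $p=0$ and then $\lambda=0$.

**Theorem 2.2** *Let $\bar T_0<\bar T_1$ and let $k\ge0$ be summable on a neighborhood of $[\bar T_0,\bar T_1]$. Suppose that $k$ has a one-sided essential limit $+\infty$ at one of these times and is essentially unbounded in every neighborhood of the other. Then for every $n\ge2$ there is a problem $(\mathbf P)$ such that:*

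- *$\varphi$ is linear and $S$ is closed;*
- *$F=\{f\}$, where $f$ is measurable in $t$, of class $C^\infty$ and $k(t)$-Lipschitz in $x$, with $|f|\le1$ and $f(t,0)=0$;*
- *$\bar x=0$ on $[\bar T_0,\bar T_1]$ is a global solution, and its only continuation $y=0$ has no multiplier.*

Fix $n\ge2$ and $\bar T_0<\bar T_1$. Call $k$ *safe* if a multiplier exists for every problem, every local solution with these end-times, and every continuation satisfying $(\mathbf A_1)$ and $(\mathbf A_2)$ with this $k$.

**Corollary 2.2** *(i) Suppose that at one of the end-times both one-sided essential limits of $k$ exist in $[0,\infty]$. Then $k$ is safe if and only if it is essentially bounded near at least one end-time.*

*(ii) Let $k$ be arbitrary. All summable moduli that coincide with $k$ near $\bar T_1$ are safe if and only if $k$ is essentially bounded near $\bar T_1$.*

*Proof.* Sufficiency is Theorem 2.1. In (i), if $k$ is essentially unbounded near both times, one of the limits is infinite and Theorem 2.2 applies. In (ii), apply Theorem 2.2 to a modulus equal to $|t-\bar T_0|^{-1/2}$ near $\bar T_0$. ∎

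**Remark 2.2** In Theorem 2.2 we have $H(t,0,p)\equiv0$. Hence essential, sub-essential and super-essential values of the Hamiltonian all prescribe $\mu_0=\mu_1=0$, just as (c) does. The Hamiltonian conditions with the limiting normal cone therefore fail too.

This affects Theorem 2.1 of the preprint of Bettiol, Bruneau and Rouot (2026), which is stated for sweeping processes with bounded $f$ and a merely summable modulus. Take as the moving set a fixed ball around the origin, which is inactive along $\bar x$. Our problem then satisfies the hypotheses of that theorem but not its conclusion, so a further assumption is needed there.

**Remark 2.3** The multiplier in Theorem 2.1 may depend on $y$, and we do not claim the Hamiltonian conditions under its hypotheses. For moduli unbounded near both end-times, two cases remain undecided: $n=1$, and moduli with no infinite one-sided essential limit at either time.

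## 3. Auxiliary results

The first proposition says that regularity survives, at the reference point, a non-Lipschitz perturbation acting through one real variable. Its hypothesis (ii) is the usual slope criterion for regularity (see Ioffe, 2000).

**Proposition 3.1** *Let $U$ be a complete metric space, $\bar u\in U$, and let $T:U\to\mathbb R$ be 1-Lipschitz. Let $I$ be a compact interval with $\bar\theta=T(\bar u)$ in its interior, and let $k\ge0$ be summable on $I$. Suppose that $\Psi:U\times I\to\mathbb R^m$ is continuous, $\Psi(\bar u,\bar\theta)=0$, and*

*(i) $|\Psi(u,\theta)-\Psi(u,\theta')|\le d(u,\bar u)\,\big|\int_\theta^{\theta'}k\,dt\big|$ for all $u,\theta,\theta'$;*

*(ii) there are $\rho,\sigma>0$ such that, whenever $d(u,\bar u)\le\rho$, $\theta\in I$ and $w\ne\Psi(u,\theta)$, the point $u$ does not minimize $|\Psi(\cdot,\theta)-w|+\sigma d(\cdot,u)$ on $U$.*

*Then for every sufficiently small $w$ there is a $u$ with $\Psi(u,T(u))=w$ and $d(u,\bar u)\le2|w|/\sigma$.*

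*Proof.* We first record a consequence of (ii):

$(*)$ if $d(u,\bar u)+|\Psi(u,\theta)-w|/\sigma\le\rho$, then there is a $u'$ with $\Psi(u',\theta)=w$ and $d(u,u')\le|\Psi(u,\theta)-w|/\sigma$.

Indeed, let $g=|\Psi(\cdot,\theta)-w|$. Ekeland's principle gives a $u'$ with $g(u')+\sigma d(u,u')\le g(u)$ that minimizes $g+\sigma d(\cdot,u')$. Then $d(u',\bar u)\le\rho$, so $g(u')=0$ by (ii).

Let $r=2|w|/\sigma$ be so small that $r\le\rho$, $[\bar\theta-r,\bar\theta+r]\subset I$, and the integral of $k$ over this interval is at most $\sigma/2$. By $(*)$ there is a $u_0$ with $\Psi(u_0,\bar\theta)=w$ and $d(u_0,\bar u)\le r/2$. Suppose $T(u_0)\ge\bar\theta$; the other case is symmetric.

Starting from $\theta_0=\bar\theta$, we construct pairs $(u_j,\theta_j)$ such that
$$
\Psi(u_j,\theta_j)=w,\qquad \bar\theta\le\theta_j\le T(u_j),\qquad d(u_j,\bar u)\le\frac r2+\frac r\sigma\int_{\bar\theta}^{\theta_j}k\,dt\le r .
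$$
Given such a pair, we have $T(u_j)\le\bar\theta+r$. The intermediate value theorem gives $\theta_{j+1}\in[\theta_j,T(u_j)]$ with
$$
\theta_{j+1}+\frac r\sigma\int_{\theta_j}^{\theta_{j+1}}k\,dt=T(u_j). \tag{2}
$$
By (i) and $(*)$ there is a $u_{j+1}$ with
$$
\Psi(u_{j+1},\theta_{j+1})=w,\qquad d(u_j,u_{j+1})\le\frac r\sigma\int_{\theta_j}^{\theta_{j+1}}k\,dt .
$$
Since $T$ is 1-Lipschitz, (2) gives $T(u_{j+1})\ge\theta_{j+1}$. This completes the induction.

The $\theta_j$ increase to some $\theta$. Moreover $\sum d(u_j,u_{j+1})<\infty$, so $u_j$ converges to some $u$. We have $\Psi(u,\theta)=w$, and (2) yields $\theta=T(u)$. ∎

Next we need the fixed-time theorem of Ioffe (1997), see also Vinter (2000, Theorem 7.4.1), in the case of free end-points. Let $\hat x$ be a $W^{1,1}$-local minimizer of a Lipschitz function $g(x(t_0),x(t_1))$ among solutions of the inclusion on $[t_0,t_1]$, and let $(\mathbf A_2)$ hold along $\hat x$ on this interval. Then some $p(\cdot)$ satisfies (d) and (e) along $\hat x$, together with $(p(t_0),-p(t_1))\in\partial g(\hat x(t_0),\hat x(t_1))$.

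**Proposition 3.2** *Let $(\mathbf A_2)$ hold along $\hat x$ on $[t_0,t_1]$ and let $\alpha>0$. Suppose that $\hat x$ is a $W^{1,1}$-local minimizer of*
$$
\langle q_0,x(t_0)\rangle+\langle q_1,x(t_1)\rangle+\alpha\Big(|x(t_0)-\hat x(t_0)|+\int_{t_0}^{t_1}|\dot x-\dot{\hat x}|\,dt\Big) \tag{3}
$$
*among solutions of the inclusion. Then there is a $p(\cdot)$ with $|p(t_0)-q_0|\le\alpha$ and $p(t_1)=-q_1$ such that, almost everywhere,*
$$
\dot p\in\operatorname{conv}\{w:(w,p)\in N(\operatorname{Graph}F(t,\cdot),(\hat x,\dot{\hat x}))+\{0\}\times\alpha B\}, \tag{4}
$$
$$
\langle p,v-\dot{\hat x}\rangle\le\alpha|v-\dot{\hat x}|\quad\text{for all }v\in F(t,\hat x(t)). \tag{5}
$$

*Proof.* Add a state variable $\zeta$ and use the velocity sets $\{(v,|v-\dot{\hat x}(t)|):v\in F(t,x)\}$, which again satisfy $(\mathbf A_2)$. The integral in (3) becomes $\zeta(t_1)-\zeta(t_0)$, so the quoted theorem applies. The costate of $\zeta$ is the constant $-\alpha$. Thus (e) becomes (5), and (d) gives (4) by the sum rule for a Lipschitz function and an indicator. ∎

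The last proposition is a pointwise form of the estimate of Filippov (1967).

**Proposition 3.3** *Assume $(\mathbf A_2)$ with $k\ge1$, and put $C=2(1+\beta)$. Let $I\subset[a,b]$ be a compact interval with $C\int_Ik\,dt\le1$, and let $t_*\in I$. Let $x$ be a solution on $I$ with $|x-y|\le\varepsilon/2$ and $|\dot x-\dot y|\le k/2$. If $|h|\le\min\{\varepsilon/4,1/(2C)\}$, then there is a solution $x'$ on $I$ with $x'(t_*)=x(t_*)+h$ and $|\dot x'-\dot x|\le Ck|h|$ a.e.*

*Proof.* Put $x_0=x$, $x_1=x+h$ and $v_0=\dot x$. For $j\ge1$, choose measurably a point $v_j(t)$ of $F(t,x_j(t))$ nearest to $v_{j-1}(t)$, and put $x_{j+1}(t)=x(t_*)+h+\int_{t_*}^tv_j\,ds$. Using $(\mathbf A_2)$ with $N=k(t)$, we get by induction
$$
\|x_j-x_{j-1}\|_\infty\le2^{1-j}|h|,\qquad |v_j-v_{j-1}|\le2^{-j}Ck|h| .
$$
These bounds keep $|x_j-y|\le\varepsilon$ and $|v_j-\dot y|\le k$, as the induction requires. The limit of the $x_j$ is the desired solution. ∎

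## 4. Proof of Theorem 2.1

We may assume that $k\ge1$. After intersecting $S$ with a ball around $\bar e$, we may also assume that $\varphi$ is Lipschitz on $S$. Let $k\le M$ a.e. near $\bar T_0$; the other case follows by reversing time. We suppose that there is no multiplier and derive a contradiction.

**Step 1: An end-point mapping with one frozen time.** For small $\delta>0$ put
$$
I_i=[\bar T_i-\delta,\bar T_i+\delta],\qquad t_0=\bar T_0+\delta,\qquad t_1=\bar T_1-\delta,\qquad \kappa(\delta)=\int_{I_0\cup I_1}k\,dt,
$$
$$
\|z\|_\delta=|z(t_0)|+\int_{t_0}^{t_1}|\dot z|\,dt+\operatorname*{ess\,sup}_{I_0\cup I_1}\frac{|\dot z|}{k}.
$$
If $\kappa(\delta)\le1$, this norm dominates both $\|z\|_\infty$ and $\|\dot z\|_{L^1}$.

Let $X$ be the set of solutions $x$ on $[\bar T_0-\delta,\bar T_1+\delta]$ with $\|x-y\|_\delta<\infty$. Let $G_i$ be the graph of $y$ over $I_i$, and let $E=\{(e,c):e\in S,\ c\ge\varphi(e)\}$. Give $X$ the metric of $\|\cdot\|_\delta$ and the other sets their Euclidean metrics. With the sum of these metrics,
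$$
U=X\times G_0\times G_1\times E
$$
is complete. We write its elements as $u=(x,\gamma_0,\gamma_1,e,c)$, with $\gamma_i=(T_i,y(T_i))$, and put $z=x-y$. Let $\bar u$ be the element with $x=y$, $T_i=\bar T_i$ and $(e,c)=(\bar e,\varphi(\bar e))$.

For $\theta\in I_1$ define
$$
\Psi(u,\theta)=\Big(\big(T_0,\,x(T_0),\,T_1,\,y(T_1)+z(\theta)\big)-e,\ \ c-\varphi(\bar e)\Big).
$$
This mapping is continuous, vanishes at $\bar u$, and satisfies (i) of Proposition 3.1. We compare it with
$$
\Psi^0(u)=\Big(\big(T_0,\,y(T_0)+z(t_0),\,T_1,\,y(T_1)+z(t_1)\big)-e,\ \ c-\varphi(\bar e)\Big),
$$
in which the four factors of $U$ enter separately. The nonzero components of $R=\Psi(\cdot,\theta)-\Psi^0$ are $\int_{t_0}^{T_0}\dot z\,dt$ and $\int_{t_1}^{\theta}\dot z\,dt$. Hence
$$
|R(u')-R(u)|\le\big(\kappa(\delta)+Md(u,\bar u)\big)\,d(u,u'). \tag{6}
$$
This is the only place where the bound $M$ is used.

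**Step 2: Regularity.** We claim that (ii) of Proposition 3.1 holds for some small $\delta$. Suppose not, and for large $j$ take $\delta=\sigma=1/j$ and $\rho=1/(2j)$. We obtain $\theta_j$, a point $u_j=(x_j,\gamma_{0j},\gamma_{1j},e_j,c_j)$ with $d(u_j,\bar u)\le1/(2j)$, and $w_j\ne\Psi(u_j,\theta_j)$, such that $u_j$ minimizes $|\Psi(\cdot,\theta_j)-w_j|+j^{-1}d(\cdot,u_j)$.

Let $\nu_j=(\mu_{0j},q_{0j},\mu_{1j},q_{1j},\lambda_j)$ be the unit vector in the direction of $\Psi(u_j,\theta_j)-w_j$. The Euclidean norm is differentiable away from zero and $\Psi^0$ is Lipschitz. So by (6), $u_j$ is a local minimizer of
$$
\langle\nu_j,\Psi^0(u)\rangle+\alpha_jd(u,u_j),\qquad \alpha_j=\kappa(1/j)+(M+2)/j\to0 .
$$

The time coordinate of $\gamma_{ij}$ is interior to $I_i$. Varying $\gamma_0$, $\gamma_1$ and $(e,c)$ one at a time, we get
$$
-(\mu_{ij},q_{ij})\in N(\operatorname{Graph}y,\gamma_{ij})+\alpha_jB,\qquad i=0,1, \tag{7}
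$$
$$
(\mu_{0j},q_{0j},\mu_{1j},q_{1j},-\lambda_j)\in N(E,(e_j,c_j))+\alpha_jB. \tag{8}
$$

Now let $x$ be a solution on $[t_0,t_1]$ for which
$$
D=|x(t_0)-x_j(t_0)|+\int_{t_0}^{t_1}|\dot x-\dot x_j|\,dt
$$
is small. Proposition 3.3, applied to $x_j$ on $I_0$ and on $I_1$, extends $x$ to an element of $X$ with $\|x-x_j\|_\delta\le(1+C)D$. Therefore $x_j$ locally minimizes (3) with $q_i=q_{ij}$ and $\alpha=(1+C)\alpha_j$.

Condition $(\mathbf A_2)$ holds along $x_j$ with modulus $k_j=k+\beta|\dot x_j-\dot y|$. Proposition 3.2 thus gives an arc $p_j$, which we extend by constants to $[\bar T_0,\bar T_1]$. By (1), every $w$ in the braces in (4) satisfies $|w|\le k_j(|p_j|+(1+C)\alpha_j)$. The same bound then holds for $|\dot p_j|$.

Pass to a subsequence along which $\nu_j$ converges to a unit vector $(\mu_0,q_0,\mu_1,q_1,\lambda)$, and $\dot x_j\to\dot{\bar x}$ a.e. on $[\bar T_0,\bar T_1]$ with a summable majorant. By Gronwall's lemma and the Dunford–Pettis theorem, we may also assume that $p_j\to p$ uniformly and $\dot p_j\to\dot p$ weakly in $L^1$. Then $p(\bar T_0)=q_0$ and $p(\bar T_1)=-q_1$, which gives (a).

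Limits in (7) give (c). Limits in (8) give a normal to the epigraph $E$, whence $\lambda\ge0$ and (b) holds.

For almost every $t$, the sets in braces in (4) are uniformly bounded, and their upper limit lies in the compact set in braces in (d). Mazur's lemma now gives (d).

Finally, by $(\mathbf A_2)$ each $v\in F(t,\bar x(t))$ is a limit of points $v_j\in F(t,x_j(t))$, so (5) gives (e). We have found a multiplier, contrary to our assumption. The claim follows.

**Step 3: Releasing the frozen time.** Apply Proposition 3.1 with $I=I_1$, $T(u)=T_1$ and $w=(0,-\eta)$, where $\eta>0$ is small. We obtain $u$ with $d(u,\bar u)\le2\eta/\sigma$ and $\Psi(u,T_1)=(0,-\eta)$. This means that
$$
e=(T_0,x(T_0),T_1,x(T_1))\in S,\qquad \varphi(e)\le\varphi(\bar e)-\eta .
$$
As $\eta\to0$, the restriction of $x$ to $[T_0,T_1]$ tends to $\bar x$ in the sense of Section 2. This contradicts local optimality. ∎

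## 5. Proof of Theorem 2.2

It suffices to take $n=2$, since further coordinates can be given zero velocity and left unconstrained. In this section the coordinates of points of $\mathbb R^2$ are numbered $0,1$. Lipschitz continuity of set-valued mappings refers to the Hausdorff metric.

**Step 1: An antipodal mapping.** Let $Q=[-1,1]^2$, and let $\Gamma$ be its boundary, a closed curve of length 8. For $|u|_\infty\le1/2$ put $A(u)=\Gamma$. For $1/2\le|u|_\infty\le1$ let $A(u)$ be the closed arc of $\Gamma$ with midpoint $-u/|u|_\infty$ and half-length $8(1-|u|_\infty)$. The midpoint and half-length are Lipschitz in $u$, and the definitions agree when $|u|_\infty=1/2$. Hence $A$ is Lipschitz on $Q$, and
$$
A(u)\subset\Gamma\ \text{ for all }u,\qquad A(u)=\{-u\}\ \text{ for }u\in\Gamma. \tag{9}
$$

Write $[s]$ for the point of $[-1,1]$ nearest to $s$, and apply this notation to vectors coordinatewise. For $w\in\mathbb R^2$ put $A_h(w)=hA([w/h])$ if $h>0$, and $A_0(w)=\{0\}$. The local Lipschitz constant of $(h,w)\mapsto[w/h]$ is $O(1/h)$, and $A_h(w)\subset hQ$. So $(h,w)\mapsto A_h(w)$ is Lipschitz on $[0,\infty)\times\mathbb R^2$. Moreover,
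$$
h>0,\ \ v\in A_h(w)\ \Longrightarrow\ |v_i|=h\ \text{ and }\ v_iw_i<h^2\ \text{ for some }i. \tag{10}
$$
Indeed, $|v_i|=h$ for some $i$. If $v_iw_i\ge h^2$, then $[w_i/h]=v_i/h$, and (9) gives $v_i=-v_i$, which is impossible.

**Step 2: The problem.** Fix a small $\delta>0$ such that the intervals $I_i=[\bar T_i-\delta,\bar T_i+\delta]$ are disjoint. Let $\psi$ be an odd $C^\infty$ function with $0\le\psi'\le1$ and $\psi=1$ on $[2,\infty)$. For $x=(\xi,\eta)$ consider the system
$$
\dot\xi=\mathbf 1_{I_0}(t)\,\psi(k(t)\eta),\qquad \dot\eta=\mathbf 1_{I_1}(t)\,\psi(k(t)\xi).
$$
Its right-hand side has the properties required of $f$. For $|s|\le\delta$ put $k_i(s)=k(\bar T_i+s)$ and
$$
W_i(s,r)=\int_0^s\psi(k_i(t)r)\,dt,\qquad W(\tau,r)=(W_0(\tau_0,r),W_1(\tau_1,r)).
$$
The functions $W_i$ are Lipschitz in $(s,r)$ and of class $C^1$ in $r$.

On the space of end-point vectors $(T_0,\xi_0,\eta_0,T_1,\xi_1,\eta_1)$ introduce the $C^1$ coordinates
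$$
\tau_i=T_i-\bar T_i,\qquad r=\eta_0,\qquad q=\xi_1-\eta_0,
$$
$$
w_0=\xi_0-\xi_1+W_0(\delta,\eta_0),\qquad w_1=\eta_1-\eta_0+W_1(-\delta,\xi_1).
$$
Along a trajectory with $T_i\in I_i$, the component $\eta$ is constant before $I_1$ and $\xi$ is constant after $I_0$. Hence
$$
w_0=W_0(\tau_0,r),\qquad w_1=W_1(\tau_1,r+q). \tag{11}
$$

In Step 3 we construct a Lipschitz mapping $\Sigma$ from $(-\infty,1/2]\times\mathbb R^2$ to the nonempty compact subsets of $(-\delta,\delta)^2$ such that
$$
\Sigma(r,w)=\{0\}\ \text{ if }r\le0,\qquad \tau\notin\Sigma(r,W(\tau,r))\ \text{ for all }\tau\text{ if }r>0. \tag{12}
$$
Granting this, let
$$
\varphi=-r,\qquad S=\{q=0,\ r\le1/2,\ \tau\in\Sigma(r,w)\}.
$$
The set $S$ is closed and $\bar x=0$ is admissible. By (11) and (12), every admissible trajectory has $r\le0$. So $\bar x$ is a global solution.

Suppose that $(\lambda,\mu_0,\mu_1,p)$ satisfies (b)–(d). Since $y=0$, condition (c) gives $\mu_0=\mu_1=0$. Condition (d) is the ordinary adjoint equation. Hence the covector $(p(\bar T_0),-p(\bar T_1))$ annihilates the tangent space at the origin to the graph of the flow from $\bar T_0$ to $\bar T_1$. By (11) this graph is $\{w=0\}$, so the covector has the form $\pi_0\,dw_0+\pi_1\,dw_1$.

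Condition (b) now says that $\lambda\,dr+\pi_0\,dw_0+\pi_1\,dw_1$ is normal to the graph of $\Sigma$ at the origin. Its $\tau$-component is zero, so (1) gives $\lambda=\pi_0=\pi_1=0$. Then $p=0$, and (a) fails.

**Step 3: Construction of $\Sigma$.** If $k_i(s)=|s|^{-1/2}$ for both $i$, one can take $\Sigma(r,w)=A_h(w)$ with $h=r^2/4$ for small $r>0$, because then $W(\tau,r)=\tau$ on $hQ$. In general one of the $k_i$ may be large only on widely separated sets. We use $A$ a second time to pass between these sets.

We may interchange the coordinates of $\tau$ and $w$, or change their signs, simultaneously. So we may assume that $k_0(s)\to\infty$ essentially as $s\downarrow0$, and that $k_1$ is essentially unbounded near $0$. For $j\ge1$ let $E_j=\{k_1\ge2^{j+2}\}$. Choose successively:

- decreasing $\ell_j\in(0,2^{-j}]$, with $4\ell_1<\delta$, such that $k_0\ge2^{j+2}$ a.e. on $(0,4\ell_j]$;
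- density points $s_j$ of $E_j$ with $|s_j|\le\ell_{j+1}/2$;
- decreasing $h_j\in(0,\ell_{j+1}/2]$ such that $E_j$ fills at least half of every interval of length at most $h_j$ having $s_j$ or $s_{j+1}$ as an end-point.

The last choice is possible because $E_{j+1}\subset E_j$.

Let $\ell(r)$ and $h(r)$ vanish for $r\le0$, equal $\ell_j$ and $h_j$ at $r=2^{-j}$, and be affine between these points. Both are Lipschitz. For $2^{-j-1}\le r\le2^{-j}$ we have
$$
0<2h(r)\le\ell(r)\le r,\qquad |s_j|+|s_{j+1}|\le\ell(r),
$$
$$
\psi(k_0r)=1\ \text{ a.e. on }(0,4\ell(r)],\qquad \psi(k_1r)=1\ \text{ on }E_j. \tag{13}
$$

For such $r$, with $\ell=\ell(r)$, let $Z(r,w)$ be the set of points
$$
z=\Big((2+\alpha_0)\ell,\ \ \frac{1+\alpha_1}2s_j+\frac{1-\alpha_1}2s_{j+1}\Big),\qquad \alpha\in A\Big(\Big[\frac{2w_0}\ell-4\Big],\ 3-2^{j+2}r\Big). \tag{14}
$$
For $r\le0$ put $Z=\{0\}$. By (9), the two definitions at $r=2^{-j}$, $j\ge2$, agree: both give the single point $((2-[2w_0/\ell-4])\ell,\ s_j)$.

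The argument of $A$ in (14) has local Lipschitz constant $O(1/\ell)$ in $(r,w)$, uniformly in $j$, because $2^{j+2}\le4/\ell$. The affine map $\alpha\mapsto z$ has linear part of norm at most $\ell$ and is uniformly Lipschitz in $r$. Also $|z|\le4r$. Therefore $Z$ is Lipschitz on $(-\infty,1/2]\times\mathbb R^2$.

Define
$$
\Sigma(r,w)=\big\{z+v:\ z\in Z(r,w),\ v\in A_{h(r)}\big(2w-2W(z,r)\big)\big\}.
$$
As a composition of Lipschitz mappings, $\Sigma$ is Lipschitz. Its values are nonempty compact subsets of $(-\delta,\delta)^2$, and they equal $\{0\}$ for $r\le0$.

It remains to prove the second part of (12). Let $2^{-j-1}\le r\le2^{-j}$ and $w=W(\tau,r)$, and suppose that $\tau=z+v\in\Sigma(r,w)$, with $z$ as in (14). Since $|v_0|\le\ell/2$, we have $\tau_0\in[\ell/2,7\ell/2]$. So $w_0=\tau_0$ by (13), and
$$
\frac{2w_0}\ell-4=2\alpha_0+\frac{2v_0}\ell .
$$
If $|\alpha_0|=1$, the first argument of $A$ in (14) equals $\alpha_0$, and (9) gives $\alpha_0=-\alpha_0$, which is impossible. Hence $|\alpha_1|=1$, that is, $z_1\in\{s_j,s_{j+1}\}$.

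Now let $i$ be any index with $|v_i|=h$, where $h=h(r)\le h_j$. By (13) and the choice of $h_j$, the nonnegative function $\psi(k_ir)$ equals 1 on at least half of the interval between $z_i$ and $z_i+v_i$. Thus
$$
v_i\big(2w_i-2W_i(z_i,r)\big)=2v_i\int_{z_i}^{z_i+v_i}\psi(k_i(t)r)\,dt\ge h^2 .
$$
This contradicts (10). Hence (12) holds, and the theorem is proved. ∎
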